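# Last-Iterate Regret of Randomized Gaussian Process Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved randomized GP-UCB (IRGP-UCB) draws its confidence parameter from a fixed two-parameter exponential distribution with rate $\lambda=1/2$. On a domain of $K$ points, its Bayesian regret averaged over $T$ iterations is $O(\sqrt{\gamma_T\log K/T})$. This study asks whether the $T$-th query itself satisfies this bound. First, we bound the regret of the $T$-th query for every distribution of the confidence parameter. For $T\le K/4$ and a wide class of distributions, we show that this bound is tight up to logarithmic factors. For the two-parameter exponential distribution, the worst-case loss relative to the averaged bound is $K^{\lambda}$, again up to logarithmic factors. Hence, with $\lambda=1/2$, the regret of the last query can remain nearly constant until $T$ is of order $K$. In contrast, $\lambda=1/\log K$ attains $O(\sqrt{\gamma_T\log K/T})$ at every iteration.

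## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function through sequential noisy queries. The Gaussian process upper confidence bound (GP-UCB) algorithm (Srinivas et al., 2010) selects these queries using a confidence parameter that increases with the iteration.

Takeno et al. (2023) showed that randomization makes this increase unnecessary on a domain of $K$ points. Their algorithm, IRGP-UCB, draws the confidence parameter as $2\log(K/2)$ plus an exponential variable of rate $1/2$. They bounded the cumulative regret and deduced bounds for the best query in hindsight and for a separately recommended point.

However, none of these bounds controls the query made at a given iteration. That query matters when it is an actual treatment or production run, or when late mistakes cost more than early ones. For a scheduled algorithm, bad iterations are unsurprising, since each increase of the parameter may reopen a discarded region. IRGP-UCB has no schedule, and it applies the same rule to more and more data. This motivates our question: *does its guarantee hold at every iteration, and if not, which distribution should be used?*

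We show that the answer is determined by a convolution. Let $\zeta$ be the confidence parameter, and let $\xi$ be an independent variable with essentially the distribution used by IRGP-UCB. The worst-case regret of the last query depends on how often earlier confidence parameters exceeded $\zeta+\xi$. With the original rate, this happens about once in $K$ iterations. With the rate $1/\log K$, it happens in a constant fraction of them.

| | GP-UCB | IRGP-UCB, $\lambda=\frac12$ | IRGP-UCB, $\frac1{\log K}\le\lambda\le\frac12$ | IRGP-UCB, $\lambda=\frac1{\log K}$ |
|---|---|---|---|---|
| Average regret | $\tilde O(\sqrt{\Gamma/T})$ | $\tilde O(\sqrt{\Gamma/T})$ | $\tilde O(\sqrt{\Gamma/T})$ | $\tilde O(\sqrt{\Gamma/T})$ |
| Regret of query $T$ | $\tilde\Omega(1)$ | $\tilde\Theta(1)$ | $\tilde\Theta(\min\{1,K^\lambda\sqrt{\Gamma/T}\})$ | $O(\sqrt{\Gamma\log K/T})$ |

**Table 1:** Worst-case regret for $2\log^2K\le T\le K/4$ when the variance sum of Section 2.2 is at most $\Gamma$, where $\Gamma\ge\log^2K$. Tildes hide powers of $\log K$. The second row is derived in this paper. Its last entry holds for all $T$, and its first entry concerns one of the last $O(\log^2K)$ queries.

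The contributions of this study are the following:

- We extend the key lemma of Takeno et al. (2023) from the maximum of the objective to the maximum of any future UCB. This gives a last-iterate bound for every distribution.
- We show that changing only the rate parameter of IRGP-UCB gives the averaged rate at every iteration. The result extends to continuous domains.
- We prove matching lower bounds, which determine the worst-case last-iterate regret as a function of the distribution. We also show that the original rate fails at a fixed noise level.

### 1.1 Related Work

Random confidence parameters were studied by Berk et al. (2020) for BO and by Vaswani et al. (2020) for bandits. The latter already use a widely spread multiplier shared by all arms. Takeno et al. (2024a) removed the stationarity assumption from the analysis of IRGP-UCB and showed that a constant parameter can incur linear regret. Sharper rates for smooth kernels were obtained by Iwazaki (2025) and Zheng (2026). All of these analyses concern cumulative regret. Kim et al. (2026) study the final recommendation, which need not be the final query.

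Liu et al. (2024) introduced a uniform last-iterate guarantee for frequentist bandits, which requires all iterations to be accurate simultaneously with high probability. They obtained it for elimination algorithms and gave a negative result for optimistic algorithms. We consider the Bayesian expectation at each iteration and find that some optimistic algorithms succeed.

For Thompson sampling (Russo and Van Roy, 2014; Takeno et al., 2024b), a last-iterate bound follows easily from the usual analysis. The expected posterior variance at its query equals that at the maximizer, and the latter decreases over time. UCB rules have no such identity. To our knowledge, no last-iterate bound at the averaged rate was known for them.

## 2 Background

### 2.1 Bayesian Optimization

Let $f$ be a Gaussian process (GP) on $\mathcal X$ with a known mean and a known kernel satisfying $k(x,x)\le1$. Let $x^*$ be a maximizer of $f$. At iteration $t$, we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$.

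Given the history before iteration $t$, $f$ is a GP with mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$. We write $\Pr_t$ and $\mathbb E_t$ for the corresponding conditional probability and expectation.

Except in Corollary 4.1, $\mathcal X$ is finite, and
$$K=|\mathcal X|\ge8,\qquad \ell=\log K,\qquad s=2\log(K/2).$$
The symbols $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2 Preliminaries for Regret Analysis

Let $\mathbf K_T$ be the kernel matrix of $x_1,\dots,x_T$. The maximum information gain and the *variance sum* are
$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det(I+\sigma^{-2}\mathbf K_T),\qquad \Gamma_T=\max_{x_1,\dots,x_T}\sum_{t=1}^T\sigma_{t-1}^2(x_t).$$
The log-determinant equals $\sum_t\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t))$. Consequently (Srinivas et al., 2010, Lemmas 5.3 and 5.4),
$$\Gamma_T\le C_1\gamma_T,\qquad C_1=2/\log(1+\sigma^{-2}).$$

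### 2.3 Bayesian Regret

The Bayesian instantaneous regret (BIR) and cumulative regret (BCR) are
$$\mathrm{BIR}_T=\mathbb E[f(x^*)-f(x_T)],\qquad \mathrm{BCR}_T=\sum_{t=1}^T\mathrm{BIR}_t .$$
The expectation is over $f$, the noise, and the algorithm.

## 3 Algorithm

We study the following algorithm for a fixed distribution $Q$ on $[0,\infty)$. Ties are broken by any fixed rule.

> **Algorithm 1 (Randomized GP-UCB).** For $t=1,2,\dots$:
> 1. Draw $\zeta_t\sim Q$ independently of everything else.
> 2. Select a maximizer $x_t$ of the *score* $\mu_{t-1}(x)+\sqrt{\zeta_t}\,\sigma_{t-1}(x)$.
> 3. Observe $y_t$ and update the posterior.

*IRGP-UCB with rate $\lambda$* is the case in which $\zeta_t-s$ is exponential with rate $\lambda$. For $\lambda=1/2$, Takeno et al. (2023, 2024a) proved
$$\mathrm{BCR}_T/T\le\sqrt{(s+1/\lambda)\,C_1\gamma_T/T}.\tag{1}$$
Their proof applies unchanged to every $\lambda\le1/2$ and every prior mean, and it allows $\Gamma_T$ in place of $C_1\gamma_T$. Our analysis suggests $\lambda=1/\ell$, which increases the right-hand side of (1) by a factor of at most $\sqrt{3/2}$.

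## 4 Regret Analysis

Let $\zeta\sim Q$. Let $\xi$ be an independent variable such that $\xi-2\ell$ is exponential with rate $1/2$. Thus, $\Pr(\xi>w)=\min\{1,Ke^{-w/2}\}$. Given $T$ and $\Gamma>0$, define
$$q(v)=\Pr(\zeta\ge v),\qquad \psi(v)=\min\left\{1,\sqrt{\frac{\Gamma}{Tq(v)}}\right\},$$
with $\psi(v)=1$ if $q(v)=0$. The function $\psi$ is nondecreasing. It is the usual rate, computed from only those iterations whose parameter is at least $v$.

### 4.1 Regret Bound for General Distributions

Write
$$U_t(u)=\max_{x\in\mathcal X}\{\mu_{t-1}(x)+\sqrt u\,\sigma_{t-1}(x)\}.$$
New data can raise this maximum. The following key lemma shows that one additional draw of $\xi$ accounts for all future data.

**Lemma 4.1.** *For any query rule, any $t\le T$, and any $u\ge0$,*
$$\mathbb E_t[U_T(u)]\le\mathbb E_\xi[U_t(u+\xi)],\qquad \mathbb E_t[f(x^*)]\le\mathbb E_\xi[U_t(\xi)].$$

*Proof.* Let $\bar\Phi$ be the standard normal survival function. Fix $w\ge0$ and $x$, and define
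$$h=\mu_{t-1}(x)+\sqrt{u+w}\,\sigma_{t-1}(x),\qquad A_x=\{\mu_{T-1}(x)+\sqrt u\,\sigma_{T-1}(x)>h\}.$$
If $\sigma_{t-1}(x)=0$, then $\Pr_t(A_x)=0$. Otherwise, $\Pr_t(f(x)>h)=\bar\Phi(\sqrt{u+w})$, whereas $\Pr_T(f(x)>h)\ge\bar\Phi(\sqrt u)$ on $A_x$. The tower property gives
$$\Pr\nolimits_t(A_x)\le\frac{\bar\Phi(\sqrt{u+w})}{\bar\Phi(\sqrt u)}\le e^{-w/2}.$$
The last inequality holds because $e^{z^2/2}\bar\Phi(z)=(2\pi)^{-1/2}\int_0^\infty e^{-zy-y^2/2}dy$ decreases in $z$.

By the union bound, $\Pr_t(U_T(u)>U_t(u+w))\le Ke^{-w/2}$. Hence, the conditional $(1-\delta)$-quantile of $U_T(u)$ is at most $U_t(u+2\log(K/\delta))$. Integrating over $\delta\in(0,1)$ proves the first claim. The second follows in the same way from $\Pr_t(f(x^*)>U_t(w))\le Ke^{-w/2}$. ∎

The second claim, with a slightly smaller shift, and the integration of quantiles are due to Takeno et al. (2023). The first claim uses the martingale property of posterior probabilities. See Neiswanger and Ramdas (2021) for another use of martingales formed from GP posteriors.

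**Theorem 4.1 (BIR bound for any distribution).** *Let $\Delta>0$ and $V=\zeta+\Delta+\xi$. For every $Q$, every $T\ge1$, and every $\Gamma\ge\Gamma_T$, Algorithm 1 satisfies*
$$\mathrm{BIR}_T\le2\,\mathbb E\left[\left(1+\frac\zeta\Delta\right)\sqrt V\,\psi(V)\right].$$

The proof is in Appendix A.

### 4.2 Regret Bounds for IRGP-UCB

**Theorem 4.2 (BIR bound for finite domain).** *For every $T\ge1$, IRGP-UCB with rate $\lambda\in(0,1/2]$ satisfies*
$$\mathrm{BIR}_T\le C\,\frac{(1+\lambda\ell)^{3/2}}{\sqrt\lambda}\,\min\left\{1,\;K^\lambda\sqrt{\Gamma_T/T}\right\}.$$
*In particular, $\lambda=1/\ell$ gives*
$$\mathrm{BIR}_T\le C\sqrt{\frac{\Gamma_T\log K}{T}}\le C\sqrt{\frac{C_1\gamma_T\log K}{T}}.\tag{2}$$

No algorithm improves the first bound in (2) uniformly. To see this, take $K$ independent zero-mean points of variance $\Gamma/T\le1$, and let $T\le\sqrt K$. The values of the distinct queried points, in order of first query, are i.i.d. Hence, $\mathbb E f(x_T)\le\sqrt{\ell\,\Gamma/T}$, whereas $\mathbb Ef(x^*)\sim\sqrt{2\ell\,\Gamma/T}$ as $K\to\infty$.

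**Corollary 4.1 (BIR bound for infinite domain).** *Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f$ have continuous paths. Fix a subset of $K\ge8$ points, let $[x]$ be a nearest such point to $x$, and put $\varepsilon=\mathbb E\sup_x|f(x)-f([x])|$. Run IRGP-UCB on all of $\mathcal X$ with $s=2\log(K/2)$ and $\lambda=1/\log K$. Then, for every $T\ge1$,*
$$\mathrm{BIR}_T\le C\sqrt{\log K}\left(\sqrt{C_1\gamma_T/T}+\varepsilon\right).$$

Both proofs are in Appendix B. Suppose that the paths have an integrable Lipschitz constant, as under Assumption 2.1 of Takeno et al. (2023). Then a net of $O(T^d)$ points has $\varepsilon=O(1/T)$, which gives $\mathrm{BIR}_T=O(\sqrt{\gamma_T\log T/T})$.

### 4.3 Lower Bounds

Until Theorem 4.5, we assume that $K$ exceeds a universal constant and that
$$2\ell^2\le T\le K/4,\qquad \Gamma\ge\ell^2.$$
Thus, the budget is smaller than the domain, as is usual in BO. An *instance* consists of a zero-mean GP on $K$ points with $k(x,x)\le1$ and a positive noise variance. Let $\mathcal R$ be the supremum of $\mathrm{BIR}_T$ over instances with $\Gamma_T\le\Gamma$.

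The next lemma shows that the rise allowed by Lemma 4.1 can occur at a prescribed iteration.

**Lemma 4.2.** *Assume $\zeta\ge s$ almost surely. Let $u\ge s$, $2\ell\le w\le5\ell$, and $v=u+w$. There is an instance with $\Gamma_T\le\Gamma$ and*
$$\mathrm{BIR}_T\ge c\,v^{-4}\,q(u)\,Ke^{-w/2}\,\psi(v).$$
*If $\psi(v)=1$, the instance also satisfies $C_1\gamma_T\le6\Gamma$.*

The proof is in Appendix C. The instance has many points of tiny variance, which are queried once each and therefore count the iterations. The last of them reveal a vector $\theta$. About $K/4$ other points, which we call traps, are correlated with $\theta$ in different directions. Before $\theta$ is revealed, selecting a trap requires $\zeta_t\ge u+w$. Afterward, $\zeta_t\ge u$ can suffice.

Combining this lemma with Theorem 4.1 gives our main characterization.

**Theorem 4.3 (Worst-case BIR).** *Assume $\zeta\ge s$ almost surely and $q(v)\le e^{1-v/\ell^2}$ for all $v\ge0$. Then*
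$$c\,\ell^{-14}\,\mathbb E[\psi(\zeta+\xi)]\le\mathcal R\le C\,\ell^{5}\,\mathbb E[\psi(\zeta+\xi)].$$

For the two-parameter exponential distribution, the answer is explicit.

**Theorem 4.4 (Worst-case BIR of IRGP-UCB).** *For $1/\ell\le\lambda\le1/2$,*
$$c\,\ell^{-4}\le\frac{\mathcal R}{\min\{1,K^\lambda\sqrt{\Gamma/T}\}}\le C\,\ell^{3/2}.$$
*For $\lambda=1/2$, there is an instance with*
$$C_1\gamma_T\le6\ell^2,\qquad \mathrm{BCR}_T/T\le C\sqrt{\ell^3/T},\qquad \mathrm{BIR}_T\ge c\,\ell^{-4}.$$

The same construction applies to deterministic schedules, including $\beta_t=2\log(Kt^2/\sqrt{2\pi})$.

**Corollary 4.2 (GP-UCB).** *Let $\zeta_t=\beta_t$ be deterministic and nondecreasing, with $\beta_1>0$ and $\beta_2\ge s$. There is an instance with $C_1\gamma_T\le6\ell^2$ such that $\mathrm{BIR}_t\ge c\,\beta_T^{-4}$ for some $t\in[T-\lceil\ell^2\rceil,T]$.*

These three results are proved in Appendix D. Their instances depend on $T$, as (1) suggests they must, and they have a very small noise variance. Small noise is not essential when a prior mean is allowed.

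**Theorem 4.5 (Fixed noise level).** *Let $\sigma^2=1$, let $T$ be sufficiently large, and let $K=T^{100}$. There is a GP on $K$ points, with nonzero mean and $k(x,x)\le1$, such that $\gamma_T\le CT^{2/3}\log^2T$ and IRGP-UCB with $\lambda=1/2$ satisfies*
$$\mathrm{BIR}_T\ge c/\sqrt{\log T}.$$

The proof is in Appendix E. For this GP, (1) bounds the average regret by $O(T^{-1/6}\log^{3/2}T)$.

## 5 Conclusion

This study determined, up to logarithmic factors, how the distribution of the confidence parameter controls the worst-case regret of an individual query. Covering $\xi$ suffices for cumulative regret, whereas the last iterate requires earlier draws to cover $\zeta+\xi$. The original rate of IRGP-UCB meets only the first requirement, and the rate $1/\log K$ meets both.

Three questions remain open. First, our matching lower bounds assume $T\le K/4$, and the worst case for larger $T$ is unknown. Second, we do not know whether the failure can occur with both a zero mean and a fixed noise level. Last, our hard kernels are constructed, and the original rate may behave better for RBF or Matérn kernels.

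## References

- J. Berk, S. Gupta, S. Rana, and S. Venkatesh. Randomised Gaussian process upper confidence bound for Bayesian optimisation. *IJCAI*, 2020.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- H. Kim, J. Hong, and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.
- J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.
- W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. *ALT*, 2021.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
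- S. Takeno, Y. Inatsu, and M. Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. *ICML*, 2023.
- S. Takeno, Y. Inatsu, and M. Karasuyama. Regret analysis for randomized Gaussian process upper confidence bound. arXiv:2409.00979, 2024a.
- S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*, 2024b.
- S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020.
- Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Proof of Theorem 4.1

Let $G_t(u)=\mathbb E[U_t(u)]$, which is nondecreasing in $u$. Posterior means are martingales, so Jensen's inequality gives $G_T(0)\ge G_t(0)$ for $t\le T$.

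First, we bound an average over past iterations. For $v>0$, put
$$a_t(v)=\frac{U_t(v)-U_t(0)}{\sqrt v}\in[0,1].$$
Since $z\mapsto U_t(z^2)$ is convex, $a_t$ is nondecreasing. Moreover, $U_t(0)\ge\mu_{t-1}(x_t)$. Hence, on the event $\{\zeta_t\ge v\}$,
$$a_t(v)\le a_t(\zeta_t)\le\sigma_{t-1}(x_t).$$
Because $\zeta_t$ is independent of $a_t(v)$, we obtain $q(v)\,\mathbb E[a_t(v)^2]\le\mathbb E[\sigma^2_{t-1}(x_t)]$. Summing over $t$ and applying the Cauchy–Schwarz inequality gives
$$\frac1T\sum_{t=1}^T\bigl(G_t(v)-G_t(0)\bigr)\le\sqrt v\,\psi(v).\tag{3}$$

Next, condition on $\zeta_T=u$, and write $z=\sqrt u$ and $z'=\sqrt{u+\Delta}$. The selected point satisfies
$$\mu_{T-1}(x_T)+z\sigma_{T-1}(x_T)\ge U_T(0),\qquad \mu_{T-1}(x_T)+z'\sigma_{T-1}(x_T)\le U_T(u+\Delta).$$
Therefore,
$$U_T(0)-\mu_{T-1}(x_T)\le z\sigma_{T-1}(x_T)\le\frac z{z'-z}\bigl(U_T(u+\Delta)-U_T(0)\bigr).$$
Taking expectations yields
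$$\mathbb E[f(x^*)-f(x_T)\mid\zeta_T=u]\le\bigl(\mathbb Ef(x^*)-G_T(0)\bigr)+\frac z{z'-z}\bigl(G_T(u+\Delta)-G_T(0)\bigr).$$

By Lemma 4.1 and $G_T(0)\ge G_t(0)$, both differences in parentheses are at most $\mathbb E_\xi[G_t(u+\Delta+\xi)-G_t(0)]$, for every $t\le T$. Their coefficients sum to
$$\frac{z'}{z'-z}=\frac{z'(z'+z)}{\Delta}\le2\left(1+\frac u\Delta\right).$$
Averaging over $t$, applying (3), and integrating over $u$ completes the proof. ∎

## B Proofs of Theorem 4.2 and Corollary 4.1

**Theorem 4.2.** Write $\zeta=s+E_1/\lambda$ and $\xi=2\ell+2E_2$, where $E_1$ and $E_2$ are independent unit exponential variables. Put $S=1+E_1+E_2$, and choose $\Delta=1/\lambda$. Since $s\le2\ell$ and $\lambda\le1/2$,
$$1+\zeta/\Delta\le2(1+\lambda\ell)S,\qquad V\le\frac{4(1+\lambda\ell)S}{\lambda},\qquad q(V)^{-1/2}=e^{\lambda(V-s)/2}\le K^\lambda e^{S/2}.$$
Theorem 4.1 gives the claim with $C=8\,\mathbb E[S^{3/2}e^{S/2}]<\infty$. For $\lambda=1/\ell$, we have $K^\lambda=e$. ∎

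**Corollary 4.1.** By Jensen's inequality, $\mathbb E\sup_x|\mu_{T-1}(x)-\mu_{T-1}([x])|\le\varepsilon$. Conditioning reduces variance, and $f(x)-f([x])$ is Gaussian. Hence,
$$|\sigma_{T-1}(x)-\sigma_{T-1}([x])|\le\sqrt{\operatorname{Var}(f(x)-f([x]))}\le\sqrt{\pi/2}\,\varepsilon .$$
Apply Lemma 4.1 to the $K$ chosen points, which is valid wherever the queries are made. With $G_t$ defined by the maximum over all of $\mathcal X$, we obtain
$$G_T(u)\le\mathbb E_\xi G_t(u+\xi)+(1+2\sqrt u)\varepsilon,\qquad \mathbb Ef(x^*)\le\mathbb E_\xi G_t(\xi)+\varepsilon.$$
Appendix A uses finiteness only through these two inequalities. Its bound therefore holds with the additional term
$$2\varepsilon\,\mathbb E\bigl[(1+\zeta/\Delta)(1+2\sqrt{\zeta+\Delta})\bigr].$$
For $\Delta=1/\lambda=\log K$, this term is at most $C\varepsilon\sqrt{\log K}$. The main term is bounded as in Theorem 4.2. ∎

## C Proof of Lemma 4.2

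Put $L=\lceil\ell^2\rceil$ and $M=\lfloor K/8\rfloor$.

### C.1 Choice of Directions

We claim that there are unit vectors $a_1,\dots,a_M\in\mathbb R^L$ such that, for $\theta\sim\mathcal N(0,I_L)$,
$$\Pr\left(\max_ma_m^\top\theta\ge\sqrt{w+2},\ \ \max_i\theta_i<\sqrt{s-1}\right)\ge\frac{c\,Ke^{-w/2}}{\sqrt\ell}.\tag{4}$$

Draw the vectors independently and uniformly from the sphere. With probability at least $1/4$, we have $\|\theta\|^2\ge L$ and $\max_i\theta_i<\sqrt{s-1}$. Given such a $\theta$, the variables $Y_m=\sqrt L\,a_m^\top\theta/\|\theta\|$ are independent. Their density is $c_L(1-y^2/L)^{(L-3)/2}$, where $c_L\to(2\pi)^{-1/2}$.

For $y^2\le6\ell$, this density is at least
$$c\,e^{-y^2/2-y^4/(2L)}\ge c\,e^{-18}e^{-y^2/2}.$$
Integrating over $[\sqrt{w+2},\sqrt{w+3}]$ gives $\Pr(Y_m\ge\sqrt{w+2})\ge p_0$, where $p_0=ce^{-w/2}/\sqrt\ell$. Since $Mp_0\le1$, some $m$ succeeds with probability at least $Mp_0/2$. Thus, (4) holds on average over the vectors, and hence for some fixed choice.

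### C.2 The Instance

Let
$$N=\lfloor4Tq(v)\rfloor+1,\qquad b=\psi(v)/4,\qquad \kappa=\frac b{\sqrt{v+1}},\qquad \tau=\sigma\log(1/\sigma).$$
The integer $n\in[1,T]$ is chosen in Section C.5, and $\sigma$ is taken sufficiently small last. Fix weights
$$1\ge\omega_1>\dots>\omega_{n+L}\ge\sqrt{(s-1)/s}.$$

Let $g_0,g_1,\dots,g_{n+L},g'$ be independent standard normal variables, and set $\theta=(g_{n+1},\dots,g_{n+L})$. The domain consists of the following points.

| Point | Value of $f$ |
|---|---|
| anchor | $g_0$ |
| probe $i$, for $1\le i\le n+L$ | $\tau\omega_ig_i$ |
| decoy $i$, for $\max\{0,n-N\}<i\le n$ | $\kappa(\sqrt v\,g_0+g_i)$ |
| trap $(m,\pm)$, for $1\le m\le M$ | $\kappa\left(\sqrt v\,g_0+\dfrac{\sqrt{w+2}\,a_m^\top\theta\pm\sqrt u\,g'}{\sqrt{v+3}}\right)$ |

There are at most $1+2T+L+K/4\le K$ points. We add copies of the anchor to obtain exactly $K$. Decoys and traps have variance at most $b^2\le1/16$.

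### C.3 Variance Sum and Information Gain

Consider a group of points with variances at most $\rho^2$ whose kernel matrix has rank at most $D$. By concavity,
$$y\le\rho^2\,\frac{\log(1+y/\sigma^2)}{\log(1+\rho^2/\sigma^2)}\qquad(0\le y\le\rho^2).$$
Ignoring observations outside the group only increases posterior variances. Hence, the group contributes to $\Gamma_T$ at most
$$\rho^2D\,\frac{\log(1+T/\sigma^2)}{\log(1+\rho^2/\sigma^2)},$$
which tends to $\rho^2D$ as $\sigma\to0$.

Apply this bound once to the anchors and once to the decoys and traps. The probes contribute at most $T\tau^2\to0$. Therefore,
$$\limsup_{\sigma\to0}\Gamma_T\le1+b^2(N+L+2)\le1+\frac{4\Gamma+L+3}{16}<\Gamma .$$

Separating the probes from all other points similarly gives
$$2\gamma_T\le(N+L+2)\log(1+T/\sigma^2)+T\log(1+\tau^2/\sigma^2).$$
The last term is $o(\log(1/\sigma))$, so $\limsup_{\sigma\to0}C_1\gamma_T\le N+L+2$. If $\psi(v)=1$, then $Tq(v)\le\Gamma$, and this limit is less than $6\Gamma$.

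### C.4 The Sequence of Queries

Define two events:

- $E$: we have $-\sqrt{v+1}\le\sqrt v\,g_0\le-\sqrt v$ and $\max_i\theta_i<\sqrt{s-1}$.
- $F$: we have $\max_{1\le i\le n}g_i<\sqrt{s-1}$, and fewer than $N$ of $\zeta_2,\dots,\zeta_{n+1}$ are at least $v$.

The bound $\bar\Phi(z)\le e^{-z^2/2}/2$ and Markov's inequality give $\Pr(F)\ge1-\sqrt e/4-1/4>1/3$.

Write $\epsilon_t=\sigma\epsilon_t'$. Fix a realization in $E\cap F$ of the standard normal variables and the confidence parameters, and let $\sigma\to0$. The first query is an anchor, since the anchors have the largest variance. Call an index $i$ *revealed* once probe $i$ or decoy $i$ has been queried.

Suppose that the queries so far are an anchor followed by probes and decoys with distinct indices. Divide the probe observations by $\tau$. The observations are then a fixed invertible linear function of $g_0$ and the revealed variables, plus vanishing noise. The posterior means of these variables therefore converge to their true values, and their posterior variances vanish. The other variables remain independent and standard normal.

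Consequently, the scores at iteration $t$ behave as follows.

1. The anchors and the revealed decoys have negative limits.
2. Each unrevealed decoy has limit $\kappa(\sqrt v\,g_0+\sqrt{\zeta_t})$.
3. Every probe has limit zero. After division by $\tau$, a revealed probe has limit $\omega_ig_i<\sqrt{s-1}$, and an unrevealed probe has limit $\omega_i\sqrt{\zeta_t}\ge\sqrt{s-1}$. Thus, the best probe is the first unrevealed one.
4. If the revealed coordinates of $\theta$ are $\theta_1,\dots,\theta_j$, the best trap has limit $\kappa\Lambda_j(\zeta_t)$, where
$$\Lambda_j(\zeta)=\sqrt v\,g_0+\frac1{\sqrt{v+3}}\max_m\left\{\sqrt{w+2}\sum_{i\le j}a_{mi}\theta_i+\sqrt{\zeta\Bigl(u+(w+2)\sum_{i>j}a_{mi}^2\Bigr)}\right\}.$$

The limits in items 2 and 4 are almost surely nonzero because $g_0$ has a density. There are finitely many query sequences. Hence, all strict comparisons below hold simultaneously for sufficiently small $\sigma$.

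We show by induction that each of the iterations $2,\dots,n+1$ reveals a new index in $\{1,\dots,n\}$. At such an iteration, an unrevealed decoy exists. Indeed, some index in $\{1,\dots,n\}$ is unrevealed, and if it has a decoy, we are done. Otherwise, there are exactly $N$ decoys, and item 3 shows that no probe with a decoy has been queried. A decoy is selected only when $\zeta_t\ge v$, so by $F$, fewer than $N$ decoys have been queried.

Since $\Lambda_0(\zeta_t)<\sqrt v\,g_0+\sqrt{\zeta_t}$, this decoy beats every trap. If its limit is positive, an unrevealed decoy is selected. If its limit is negative, the first unrevealed probe is selected. This completes the induction.

From iteration $n+2$, all decoys are revealed. The algorithm then queries probes $n+1,n+2,\dots$ in order until a trap has a positive limit. Define
$$J=\min\{0\le j\le L:\Lambda_j(\zeta_{n+2+j})>0\},$$
with $J=\infty$ if there is no such $j$. If $J\le L$, the first trap is queried at iteration $n+2+J$.

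### C.5 Regret at Iteration $T$

Suppose that $E$ holds, $\max_ma_m^\top\theta\ge\sqrt{w+2}$, and $\zeta_{n+2+L}\ge u$. Then
$$\Lambda_L(\zeta_{n+2+L})\ge-\sqrt{v+1}+\frac{v+2}{\sqrt{v+3}}>0.$$
The condition on $g_0$ in $E$ has probability at least $c/v$. By (4) and the pigeonhole principle, some $j\in\{0,\dots,L\}$ satisfies
$$\Pr(E,\,J=j)\ge\frac{c\,q(u)\,Ke^{-w/2}}{v\sqrt\ell\,(L+1)}.\tag{5}$$

Since the $\zeta_t$ are i.i.d., this probability does not depend on $n$. We choose $n=T-2-j$. The event $F$ is independent of $E\cap\{J=j\}$. By Section C.4 and Fatou's lemma, for small $\sigma$, the first trap is queried at iteration $T$ with probability at least $\Pr(E,J=j)/4$.

On this event, no earlier observation involves $g'$, so $g'$ is still standard normal. Comparing the selected trap with the trap of opposite sign shows that the conditional expected regret is at least
$$2\kappa\sqrt{\frac u{v+3}}\;\mathbb E[\max\{g',0\}]\ge\frac{c\,\psi(v)\sqrt\ell}{v}.$$
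Regret is nonnegative on the complementary event. Multiplying by (5) and using $L+1\le v^2$ proves the lemma. ∎

## D Proofs of Theorems 4.3 and 4.4 and Corollary 4.2

**Theorem 4.3.** Put $\Psi=\mathbb E[\psi(\zeta+\xi)]$ and $B=\{\zeta\le2\ell^3,\ \xi\le4\ell\}$. The assumptions give
$$\Pr(B^c)\le2/K,\qquad \psi\ge K^{-1/2},\qquad \mathbb E[(\zeta+1+\xi)^3]\le C\ell^6.$$

For the upper bound, apply Theorem 4.1 with $\Delta=1$. The density of $\xi+1$ is at most $\sqrt e$ times that of $\xi$, so $\mathbb E[\psi(V)]\le\sqrt e\,\Psi$. Using $V\le3\ell^3$ on $B$ and the Cauchy–Schwarz inequality on $B^c$, we obtain
$$\mathcal R\le2\,\mathbb E[V^{3/2}\psi(V)]\le C\ell^{9/2}\Psi+C\ell^3K^{-1/2}\le C\ell^5\Psi.$$

For the lower bound, note that $\mathbb E[\psi(\zeta+\xi);B]\ge\Psi-2/K\ge\Psi/2$. Cover $(2\ell,4\ell]$ by $\lceil2\ell\rceil$ consecutive intervals $(w-1,w]$. The probability that $\xi$ lies in such an interval is at most $\sqrt e\,Ke^{-w/2}$. Hence, some $w\in[2\ell,5\ell]$ satisfies
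$$Ke^{-w/2}\,\mathbb E[\psi(\zeta+w);\,\zeta\le2\ell^3]\ge c\,\Psi/\ell.$$

Let $S=\sup_{s\le u\le2\ell^3}q(u)\psi(u+w)$, which lies in $[K^{-1/2},1]$. Since $\Pr(q(\zeta)\le y)\le y$, the last expectation is at most
$$\mathbb E\min\{1,S/q(\zeta)\}\le\int_0^1\min\{1,S/y\}\,dy=S(1+\log(1/S))\le\ell S.$$
Thus, some $u\in[s,2\ell^3]$ satisfies $q(u)Ke^{-w/2}\psi(u+w)\ge c\,\Psi/\ell^2$. Lemma 4.2, with $v\le3\ell^3$, gives $\mathcal R\ge c\,\ell^{-14}\Psi$. ∎

**Theorem 4.4.** The upper bound follows from Theorem 4.2. For the lower bound, apply Lemma 4.2 with $u=s$ and $w=2\ell$. Then $q(u)=Ke^{-w/2}=1$, $q(v)=K^{-2\lambda}$, and $v\le4\ell$.

For $\lambda=1/2$, take $\Gamma=\ell^2$. Then $\psi(v)=1$, so $C_1\gamma_T\le6\ell^2$. The bound on $\mathrm{BCR}_T$ follows from (1). ∎

**Corollary 4.2.** Use Appendix C with
$$u=\beta_T,\qquad w=2\ell,\qquad b=1/4,\qquad N=1,\qquad n=T-L-2.$$
No iteration up to $T$ has $\beta_t\ge v$, and $\zeta_{n+2+L}=u$. Hence, Section C.4 applies, and (5) holds with $q(u)$ replaced by one. The argument following (5) gives $\mathrm{BIR}_{n+2+j}\ge c\,v^{-4}$, where $v\le3\beta_T$. Section C.3 gives $C_1\gamma_T\le L+4$ for small $\sigma$. ∎

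## E Proof of Theorem 4.5

Here $\ell=100\log T$. We redefine the parameters as
$$L=\lfloor\ell\rfloor,\quad R=\lceil\ell^5\rceil,\quad n=\lfloor T^{2/3}-\ell T^{1/3}\rfloor,\quad m=\lceil2\ell T^{2/3}\rceil,\quad p=T^{-1/3}.$$
Let $H=\sqrt{s+2\log(1/p)}$, so that $\Pr(\zeta>H^2)=p$. All latent variables $g_i,g'_{ij},g''_j,\theta_i$ below are independent and standard normal.

| Point | Value of $f$ |
|---|---|
| incumbent | $H$ |
| counter $i$, for $i\le n$ | $g_i$ |
| probe $(i,j)$, for $i\le L$ and $j\le R$ | $(1-\ell^{-1})g'_{ij}+\ell^{-2}\theta_i$ |
| trap $(a,j)$, for $a\in\{\pm L^{-1/2}\}^L$ and $j\le m$ | $H+\ell^{-1}\bigl(-1.7\sqrt\ell+a^\top\theta/2+g''_j\bigr)$ |

Since $2^L\le K^{0.7}$, there are fewer than $K$ points, and we add copies of the incumbent. The kernel has rank $O(\ell T^{2/3})$. Hence, $\gamma_T\le CT^{2/3}\log^2T$.

By Jensen's inequality, a conditional expectation of a standard normal variable is sub-Gaussian with variance proxy one. Union bounds and the law of large numbers therefore show that the following hold with probability tending to one:

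- For all $t\le T$, we have $1.4\sqrt\ell\le\sqrt{\zeta_t}\le1.5\sqrt\ell$.
- Every latent variable, and each of its posterior means up to iteration $T$, has absolute value at most $3\sqrt{\log T}=0.3\sqrt\ell$.
- Up to iteration $T$, every posterior mean of every $a^\top\theta$ is at most $2\sqrt\ell$.
- We have $0.75\sqrt\ell\le\|\theta\|_1/\sqrt L\le0.85\sqrt\ell$.

We work on this event. A counter or probe that has been queried has posterior variance at most $1/2$, so its score is at most $0.93\sqrt{\zeta_t}$. An unqueried probe has score at least $\sqrt{\zeta_t}-2/\sqrt\ell$. Every trap has score at most $H+2/\sqrt\ell$.

**The counters are queried first.** Suppose that only counters and incumbents have been queried and that an unqueried counter remains. Its score $\sqrt{\zeta_t}$ exceeds the scores of all probes and queried counters. Every trap has score below $H$, since $1.5\sqrt{5/4}<1.7$. Thus, the algorithm queries a new counter if $\zeta_t>H^2$, and an incumbent if $\zeta_t<H^2$.

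This phase ends at the time $T_1$ of the $n$-th success in independent trials of probability $p$. The mean of $T_1$ is $T-\ell T^{2/3}+O(T^{1/3})$, and its variance is at most $T^{4/3}$. By Chebyshev's inequality, with probability tending to one,
$$T-m<T_1<T-\ell T^{2/3}/2.$$

**All probes are queried before iteration $T$.** After $T_1$, every iteration with $\sqrt{\zeta_t}>H+4/\sqrt\ell$ selects an unqueried probe, if one remains. Such an iteration has probability at least $cp$. With probability tending to one, more than $LR$ of them occur among the last $\lfloor\ell T^{2/3}/2\rfloor$ iterations before $T$.

Once all probes have been queried, each $\theta_i$ has posterior variance at most $2\ell^4/R\le2/\ell$. Let $\hat\theta=\mathbb E_T[\theta]$. Then $\mathbb E_T\|\theta-\hat\theta\|^2\le2$ on this event. By Markov's inequality, with probability tending to one,
$$\frac{\|\hat\theta\|_1}{\sqrt L}\ge\frac{\|\theta\|_1}{\sqrt L}-\|\theta-\hat\theta\|\ge0.7\sqrt\ell.$$

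**The incumbent is not selected at iteration $T$.** Fewer than $m$ traps have been queried, so some $g''_j$ has appeared in no observation. Choose $a$ with the same signs as $\hat\theta$. The trap $(a,j)$ has score at least
$$H+\ell^{-1}(-1.7+0.35+1.4)\sqrt\ell>H.$$
Hence, $x_T$ is not an incumbent.

Finally, every counter and probe has value at most $0.3\sqrt\ell$, while $H\ge1.4\sqrt\ell$. Every trap has value at most
$$H+\ell^{-1}(-1.7+0.425+0.3)\sqrt\ell\le H-0.9/\sqrt\ell.$$
Therefore, $f(x^*)-f(x_T)\ge0.9/\sqrt\ell$ with probability tending to one, which proves the theorem. ∎
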